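# ADVANTAGES AS LATENTS: D-OPTIMAL COVERAGE OF FINITE MDPs WITHIN $\widetilde O(\sqrt d)$, AND MATCHING HARDNESS UNDER RANDOMIZED ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

D-optimality of policy embeddings has been proposed as a measure of how well a policy family prepares an agent for zero-shot transfer. We ask how much of the optimal coverage can be computed. With $d$ reward features, a curriculum that solves polynomially many tasks and observes only their embeddings can fall short by a factor $\widetilde\Omega(d)$ per dimension. We show that advantage functions remove this barrier. Correlating the optimal advantage of an action with a random latent gives a new latent, and training on these latents exposes under-covered behaviors. In every explicitly given MDP with $m$ state-action pairs, the resulting randomized polynomial-time curriculum comes within $O(\sqrt{d\log m})$ per dimension of optimal coverage, for any discount factor. Under the randomized exponential-time hypothesis, no polynomial-time method achieves $d^{1/2-\varepsilon}\operatorname{polylog} m$; the hard MDPs have $m$ superpolynomial in $d$. Given exact task solutions and a replay distribution that covers all policies, the curriculum extends to arbitrary state spaces. The same argument approximates the diameter of any polytope with $m$ facets in $\mathbb R^d$ within $O((d\log m)^{1/4})$.

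## 1 INTRODUCTION

A zero-shot agent learns its policies before it is told its reward. When rewards are linear in $d$ features, each policy is summarized by its embedding, the vector of its discounted feature expectations (Barreto et al., 2017). Training selects reward directions, called latents, and optimizes a policy for each of them (Touati & Ollivier, 2021; Touati et al., 2023).

Anonymous (2027) observe that well-spread latents need not produce well-spread behaviors. They measure coverage by the log-determinant of the embeddings' second moment and relate it to transfer. Their curriculum, D-LEVER, reweights random latents by leverage. The analysis identifies the local gain from reweighting, but does not compare the resulting coverage with the best the environment permits. This leads to the question we study:

*How close to D-optimal coverage can an efficient curriculum get, and which latents should it train?*

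The difficulty is that finding the least-covered policy means maximizing a convex quadratic, whereas reinforcement learning (RL) maximizes linear functions of the embedding. Barycentric spanners use linear maximization alone and lose a factor $O(d)$ per dimension (Awerbuch & Kleinberg, 2008). They are a standard substitute for optimal designs in RL (Mhammedi et al., 2023).

The same loss appears in convex geometry. Random linear objectives approximate the squared diameter of a convex body within $O(d/\log d)$, which is optimal with oracle access (Brieden et al., 2001). Better ratios are known for zonotopes and for intersections of concentric slabs (Nesterov, 1998; Nemirovski et al., 1999). For general explicit polytopes, constant ratios are NP-hard (Brieden, 2002), and we know of no earlier improvement on the oracle exponent.

Solving an RL task yields more than an embedding: it also gives the advantage of every action. We use this information to construct latents. For each state-action pair, we average random latents, weighting each by the pair's optimal advantage under it. We call the result an *anchor*. Data-derived latents have been used empirically (Touati et al., 2023; Bendib et al., 2026). Anchors come with a worst-case guarantee.

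We make three contributions. *First*, we prove that random latents and anchors together find a policy whose leverage is within $O(\sqrt{d\log m})$ of the maximum, where $m$ counts state-action pairs. The proof applies to every linear program. *Second*, we turn this inequality into a curriculum, D-ANCHOR, in which every policy is trained on an ordinary linear reward. *Third*, we show that its coverage exponent $1/2$ is optimal under the randomized exponential-time hypothesis (rETH), when $m$ is unrestricted.

Table 1: **Worst-case ratios in finite MDPs** (Definition 1), omitting logarithmic factors. The lower bounds in the middle row assume rETH and hold up to $d^{\varepsilon}$.

| Resources | Coverage ratio | Transfer ratio |
|---|---|---|
| Embeddings of polynomially many solved tasks | $d$ | $d$ |
| **Explicit MDP, polynomial time (this paper)** | $d^{1/2}$ | between $d^{2/3}$ and $d^{3/4}$ |
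| Unlimited computation | $1$ | at most $d^{1/2}$ |

Section 2 fixes the setting. Section 3 proves the anchor inequality, Section 4 gives the curriculum, and Section 5 states the hardness result.

## 2 SETUP AND PRELIMINARIES

We consider an MDP with a fixed initial distribution, discount $\gamma\in(0,1)$, and features $\phi(s,a)\in\mathbb R^d$. Except in Section 4.2, it has $m\ge2$ state-action pairs and its policy embeddings span $\mathbb R^d$. In statements about running time, the MDP is given by rational tables, and policies are output as tables.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order.

### 2.1 EMBEDDINGS AND ADVANTAGES

A policy $\pi$ has occupancy and embedding
$$x_\pi(s,a):=\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s,a_t=a),\qquad \mu_\pi:=\sum_{s,a}x_\pi(s,a)\phi(s,a).$$
Let $K$ be the set of all embeddings. It is a polytope, and $d\le m$. A latent $z\in\mathbb R^d$ specifies the reward $z^\top\phi$, with return $J(\pi;z)=z^\top\mu_\pi$ and optimal return $J^*(z)$.

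To *solve* $z$ is to obtain an optimal policy, its embedding $\mu_z$, and the optimal advantage
$$A_z(s,a):=Q_z^*(s,a)-V_z^*(s)\le0.$$
Linear programming does this in polynomial time, with a deterministic policy. Telescoping the Bellman equation gives the performance difference identity (Kakade & Langford, 2002):
$$z^\top\mu_\pi=J^*(z)+\sum_{s,a}x_\pi(s,a)A_z(s,a). \tag{1}$$

### 2.2 COVERAGE, LEVERAGE, AND TRANSFER

A *design* $p$ is a finitely supported distribution over policies. For a ridge $\lambda\ge0$, let
$$G_p:=\mathbb E_{\pi\sim p}[\mu_\pi\mu_\pi^\top]+\lambda I.$$
The coverage criterion of Anonymous (2027) is $\log\det G_p$. The *leverage* of an embedding is $\mu^\top G_p^{-1}\mu$, and $\Lambda(p)$ denotes its supremum over $K$.

**Definition 1** (Coverage and transfer ratios). *For a design $p$ and a finite policy library $\Pi$, set*
$$\alpha(p):=\sup_{p'}\left(\frac{\det G_{p'}}{\det G_p}\right)^{1/d},\qquad \tau(\Pi):=\sup_{w\ne0}\frac{\sup_\pi|J(\pi;w)|}{\max_{\pi\in\Pi}|J(\pi;w)|}.$$

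Thus $1/\alpha(p)$ is the usual D-efficiency. On every task with nonnegative rewards, the best policy in $\Pi$ earns at least a $1/\tau(\Pi)$ fraction of the optimal return.

**Proposition 1** (Leverage controls both ratios). *If $G_p\succ0$, then $\alpha(p)\le1+\Lambda(p)/d$. If also $\lambda=0$, then $\tau(\operatorname{supp}p)\le\sqrt{\Lambda(p)}$.*

*Proof.* The AM–GM inequality gives $\det(G_p^{-1}G_{p'})^{1/d}\le\operatorname{tr}(G_p^{-1}G_{p'})/d\le(\Lambda(p)+d)/d$. For $\lambda=0$, Cauchy–Schwarz gives $(w^\top\mu)^2\le\Lambda(p)\,\mathbb E_{\pi\sim p}J(\pi;w)^2$ for all $\mu\in K$. □

For $\lambda=0$, an optimal design has $\Lambda=d$ and needs only $O(d^2)$ policies (Kiefer & Wolfowitz, 1960). A barycentric spanner gives $\Lambda=O(d^2)$.

## 3 FROM ADVANTAGES TO UNDER-COVERED BEHAVIORS

### 3.1 EMBEDDINGS ALONE ARE NOT ENOUGH

Call a curriculum *embedding-only* if it chooses latents adaptively, observes only the vectors $\mu_z$, and outputs a design on the policies it has obtained. Leverage reweighting of finitely many exactly solved candidates is an example.

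**Proposition 2** (Embedding-only barrier). *Let $d\ge2$, $N\ge1$, and $\lambda=0$. There is a random MDP with $m=O(d^2)$ on which every embedding-only curriculum with at most $N$ solves satisfies, with probability at least $3/4$,*
$$\min\{\alpha(p),\tau(\operatorname{supp}p)\}\ge\frac{d}{6\ln(16dN)}.$$

The proof, in Appendix A.1, places a known hidden-spike construction inside a small MDP; see Brieden et al. (2001) and Eisenbrand et al. (2026).

### 3.2 ADVANTAGE ANCHORS

We begin with a fixed collection of well-spread latents.

**Definition 2** (Probe set). *Let $\eta\in(0,1)$ and $t:=\sqrt{2\ln(2/\eta)}$. An $\eta$-probe set is a finite multiset of vectors $\xi\in\{\pm1\}^d$, invariant under negation, whose uniform average $\widehat{\mathbb E}$ satisfies*
$$\tfrac12I\preceq\Sigma:=\widehat{\mathbb E}[\xi\xi^\top]\preceq2I,\qquad \widehat{\mathbb E}\,\mathbf 1\{u^\top\xi>t\}\le\eta\quad\text{for every unit }u.$$

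**Lemma 1** (Properties of probes).

*(i) A sample of $\operatorname{poly}(d,1/\eta,\log(1/\delta))$ uniform sign vectors, together with their negatives, is an $\eta$-probe set with probability at least $1-\delta$.*

*(ii) On an $\eta$-probe set, every function $f\ge0$ satisfies*
$$\big\|\widehat{\mathbb E}[f(\xi)\xi]\big\|\le t\,\widehat{\mathbb E}f+\eta\sqrt d\,\max f. \tag{2}$$

*Proof.* (i) By Hoeffding's inequality, every entry of $\Sigma-I$ has magnitude at most $1/(2d)$ with probability at least $1-\delta/2$. The same inequality gives $\Pr(u^\top\xi>t)\le\eta/2$ for a uniform sign vector. Halfspaces have VC dimension $d+1$. With probability at least $1-\delta/2$, all their empirical frequencies are therefore accurate to $\eta/2$ (Vapnik & Chervonenkis, 1971).

(ii) For a unit vector $u$, split $\widehat{\mathbb E}[f(\xi)u^\top\xi]$ according to whether $u^\top\xi>t$, and use $u^\top\xi\le\sqrt d$. □

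Let $W$ be an invertible matrix, which will whiten the current design. Define the *anchors*
$$b_0:=\widehat{\mathbb E}\big[J^*(W^\top\xi)\,\xi\big],\qquad b_{s,a}:=\widehat{\mathbb E}\big[A_{W^\top\xi}(s,a)\,\xi\big]. \tag{3}$$
The anchor $b_{s,a}$ points toward the tasks on which action $a$ does comparatively well in state $s$.

**Theorem 1** (Anchor inequality). *Take an $\eta$-probe set with $\eta=1/(2md)$. Solve $W^\top\xi$ for every probe $\xi$ and $W^\top b$ for every anchor $b$. Let $r$ be the largest value of $\|W\mu_z\|$ obtained. Then*
$$\max_{\mu\in K}\|W\mu\|^2\le4\big(3+\sqrt{2\ln(4md)}\big)\sqrt d\;r^2.$$

*Proof.* Replacing $\phi$ by $W\phi$, we may assume $W=I$. Let $\mu=\mu_\pi$ have the largest norm $R$. Every solved latent satisfies
$$z^\top\mu\le J^*(z),\qquad |J^*(z)|=|z^\top\mu_z|\le r\|z\|. \tag{4}$$
Apply (1) with $z=\xi$, multiply by $\xi$, and average:
$$\Sigma\mu=b_0+\sum_{s,a}x_\pi(s,a)\,b_{s,a}. \tag{5}$$

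We bound the total length of the terms on the right. Cauchy–Schwarz, (4), and $\Sigma\preceq2I$ give $\|b_0\|\le r\sqrt{2d}$. For the other terms, put $f_{s,a}(\xi):=-x_\pi(s,a)A_\xi(s,a)\ge0$. By (1),
$$\sum_{s,a}f_{s,a}(\xi)=J^*(\xi)-\xi^\top\mu.$$
Hence each $f_{s,a}$ is at most $2R\sqrt d$. Since the probes have mean zero, also $\sum_{s,a}\widehat{\mathbb E}f_{s,a}=\widehat{\mathbb E}J^*(\xi)\le r\sqrt d$. Summing (2) over the $m$ pairs gives
$$\sum_{s,a}x_\pi(s,a)\|b_{s,a}\|\le tr\sqrt d+2m\eta dR=tr\sqrt d+R.$$

Now take the inner product of (5) with $\mu$ and apply (4) to every anchor:
$$\frac{R^2}2\le\mu^\top\Sigma\mu\le(t+\sqrt2)\sqrt d\,r^2+rR.$$
The claim follows from $rR\le r^2+R^2/4$. □

Equation (5) writes every behavior, up to the well-conditioned map $\Sigma$, as a nonnegative combination of anchors. Because optimal advantages have only one sign, the total length of this combination is controlled by the regret on random tasks. A long embedding must therefore correlate with some anchor. The horizon never enters.

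Two earlier ideas are related. Inequality (2) is a version of the level-one inequality of Boolean analysis (O'Donnell, 2014), and similar estimates on nonnegative slack factors underlie LP lower bounds (Chan et al., 2016). Using a matrix's own rows as test vectors for its operator norm appears in Guth et al. (2023).

### 3.3 BEYOND MDPs

The proof uses only identity (1) and the signs of its terms. Both hold for every linear program.

**Corollary 1** (Convex quadratic maximization). *Let $P=\{x\in\mathbb R^m:x\ge0,\ Bx=c\}$ be a nonempty bounded rational polytope, and let $T$ be a rational $d\times m$ matrix. In randomized polynomial time, one can find a point of $P$ that maximizes $\|Tx\|^2$ within a factor $O(\sqrt{d\log(2md)})$. The diameter of $TP$ can be approximated within the square root of this factor.*

*Proof.* For the objective $z^\top Tx$, let $y$ be an optimal dual solution and put $A_z:=T^\top z-B^\top y\le0$. Then $z^\top Tx=c^\top y+x^\top A_z$ on $P$, which is (1). The proof of Theorem 1 applies unchanged. For the diameter, use $P\times P$ and the map $(x,x')\mapsto Tx-Tx'$. □

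After translation and the addition of slack variables, this includes every polytope in $\mathbb R^d$ given by inequalities. With polynomially many facets, the diameter ratio improves from the $O(\sqrt{d/\log d})$ of Brieden et al. (2001) to $O((d\log d)^{1/4})$.

## 4 COVERAGE EXPANSION VIA ADVANTAGE ANCHORS

### 4.1 THE ALGORITHM: D-ANCHOR

We combine anchors with the classical vertex-direction update for optimal design (Wynn, 1970).

> **Algorithm 1: D-ANCHOR.** Given a probe set and a design $p$ with $G_p\succ0$, repeat:
>
> 1. Choose $W$ with $G_p^{-1}\preceq W^\top W\preceq2G_p^{-1}$.
> 2. Solve $W^\top\xi$ for every probe, and form the anchors (3).
> 3. Solve $W^\top b$ for every anchor $b$.
> 4. If a policy $\pi$ found in steps 2–3 has leverage above $4d$, set $p\leftarrow(1-\frac1{2d})p+\frac1{2d}\delta_\pi$. Otherwise return $p$.

**Theorem 2** (Square-root coverage in polynomial time). *Given a finite MDP, run Algorithm 1 with $\lambda=0$ and the initialization of Appendix A.2. In time polynomial in the input size and $\log(1/\delta)$, it returns a design on $O(d\log(2d))$ policies. With probability at least $1-\delta$,*
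$$\Lambda(p)=O\big(d^{3/2}\sqrt{\log m}\big),\qquad \alpha(p)=O\big(\sqrt{d\log m}\big),\qquad \tau(\operatorname{supp}p)=O\big(d^{3/4}\log^{1/4}m\big).$$
*The constants are absolute, and the first two bounds hold simultaneously for every ridge $\lambda\ge0$.*

The proof is given in Appendix A.2. The bounds compare against all policies and all tasks, including those that random latents are exponentially unlikely to reveal.

### 4.2 ANCHORS FROM REPLAY DATA

In a large MDP, anchors can be formed at sampled state-action pairs. In this subsection the state and action spaces are arbitrary, and sums against $x_\pi$ become integrals. We assume that each latent can be solved exactly, with measurable optimal values.

**Theorem 3** (No dependence on the number of states). *Let $\|\phi\|\le\Phi$ and $\lambda>0$. Put $H:=1/(1-\gamma)$ and $B:=1+\Phi H/\sqrt\lambda$. Suppose we can sample from a distribution $\rho$ with $x_\pi/H\le C\rho$ for every policy $\pi$. A sampled version of Algorithm 1 uses $\operatorname{poly}(d,H,B,C,\log(1/\delta))$ solves and samples. With probability at least $1-\delta$, it returns a design with*
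$$\Lambda(p)=O\big(d^{3/2}\sqrt{\log(2dHB)}\big),\qquad \alpha(p)=O\big(\sqrt{d\log(2dHB)}\big).$$

The proof is given in Appendix A.3. The coverage constant $C$ of the data affects the number of anchors needed, but not the final ratio.

## 5 THE LIMIT OF EFFICIENT COVERAGE

We now show that more elaborate uses of the MDP cannot improve the coverage exponent.

**Assumption 1** (rETH). *For some $c_0>0$, no randomized algorithm with error at most $1/3$ decides satisfiability of 3-CNF formulas with $n$ clauses in time $O(2^{c_0n})$.*

This is equivalent to the version counting variables, by the sparsification lemma (Impagliazzo et al., 2001).

**Theorem 4** (Hardness of coverage and transfer). *Suppose Assumption 1 holds, and fix $\varepsilon>0$ and $\kappa\ge0$. No randomized polynomial-time algorithm outputs, with probability at least $2/3$ on every finite MDP,*

*(a) a design with $\alpha(p)=O(d^{1/2-\varepsilon}\log^\kappa m)$, for either $\lambda=0$ or $\lambda=1/d$; or*

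*(b) a library with $\tau(\Pi)=O(d^{2/3-\varepsilon}\log^\kappa m)$.*

*Both statements hold for MDPs with $\gamma=1/2$ that reach a zero-feature absorbing state within two steps.*

The proof is given in Appendix B. States are hyperplanes over a field of size $q$, and actions are local pieces of an algebraic proof of satisfiability. Consistent pieces produce an embedding of squared length about $1/q$. If no proof exists, every embedding has squared length at most about $1/q^2$. A random projection preserves this gap of about $q$ in dimension $d=q^2$.

Part (b) concerns transfer directly. Libraries with ratio $\sqrt d$ and $O(d^2)$ policies always exist, but under rETH they cannot be found in polynomial time, whatever criterion guides the search.

## 6 CONCLUDING REMARKS

Embeddings show which known behaviors are under-represented. Advantages also show where to look for unknown ones. Using them reduces the loss in D-optimal coverage from about $d$ to about $\sqrt d$ per dimension, and under rETH this exponent is optimal.

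Three questions remain open. The hard MDPs have superpolynomial size in $d$, so a better exponent is not excluded when $m$ is a fixed polynomial in $d$. The best polynomial-time transfer exponent lies between $2/3$ and $3/4$. Finally, our guarantees are worst-case statements about exactly solved tasks, and we have not analyzed or tested learned advantages.

## A TECHNICAL DETAILS

### A.1 PROOF OF PROPOSITION 2

Let $u_1,\dots,u_d$ be a uniformly random orthonormal basis. Set $\theta:=\sqrt{2\ln(16dN)/d}$ and $R:=1/(\sqrt3\,\theta)$.

The initial state has $d$ exit actions, with features $Ru_j$. One further action has zero features and leads to a uniform state $\zeta$ from a four-wise independent family of $O(d^2)$ sign vectors. State $\zeta$ has two actions, with features $\pm\zeta/\gamma$. These actions and the exits all lead to a zero-feature absorbing state.

Let $Z$ be the set of embeddings of policies that never use an exit. Its support function is $\mathbb E|\zeta^\top z|$. Since $\mathbb E(\zeta^\top z)^2=\|z\|^2$ and $\mathbb E(\zeta^\top z)^4\le3\|z\|^4$, Hölder's inequality gives
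$$\|z\|/\sqrt3\le\max_{\mu\in Z}z^\top\mu\le\|z\|.$$

Run the curriculum with the exits removed and a fixed tie-breaking rule. This produces at most $2N$ latents and embeddings, all independent of the basis. For a fixed unit vector $v$, we have $\Pr(|u_j^\top v|\ge\theta)\le2e^{-d\theta^2/2}=1/(8dN)$. Thus, with probability at least $3/4$, every nonzero latent or embedding $v$ in the run has $|u_j^\top v|<\theta\|v\|$ for all $j$.

On this event no exit is optimal for a nonzero latent of the run, so the run is the same with the exits present. The output is supported on $Z$, and $(\det G_p)^{1/d}\le\operatorname{tr}(G_p)/d\le1/d$. The uniform design on the exits has matrix $(R^2/d)I$. Hence $\alpha(p)\ge R^2=d/(6\ln(16dN))$. The task $u_1$ gives $\tau\ge R/\theta\ge R^2$. □

### A.2 PROOF OF THEOREM 2

**Lemma 2** (Progress). *For any $\lambda\ge0$, each update in Algorithm 1 multiplies $\det G_p$ by at least $3/2$.*

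*Proof.* Put $\beta=1/(2d)$. The new matrix is
$$(1-\beta)G_p+\beta(\mu\mu^\top+\lambda I)\succeq(1-\beta)(G_p+\beta\mu\mu^\top).$$
Its determinant is at least $(1-\beta)^d(1+4d\beta)\det G_p\ge\frac32\det G_p$. □

**Initialization.** We use the greedy start of Kumar & Yıldırım (2005). For $j=1,\dots,d$, choose $z_j\ne0$ orthogonal to $\mu_1,\dots,\mu_{j-1}$ and solve $\pm z_j$. Keep the embedding $\mu_j$ attaining $a_j:=\max_{\mu\in K}|z_j^\top\mu|>0$. Let $p_0$ be uniform on these $d$ policies, and let $Z$ have columns $z_j$.

The matrix $(z_i^\top\mu_j)_{ij}$ is triangular, so $\det(Z^\top G_{p_0}Z)=d^{-d}\prod_ja_j^2$. For any design $p$, Hadamard's inequality gives $\det(Z^\top G_pZ)\le\prod_ja_j^2$. Hence $\det G_p\le d^d\det G_{p_0}$. By Lemma 2, there are at most $3d\ln d$ updates.

**Guarantee.** Draw one probe set with $\eta=1/(2md)$. Definition 2 does not involve $W$, so with probability at least $1-\delta$ it is valid in every round. At termination, all solved embeddings have $\|W\mu_z\|^2\le8d$. Theorem 1 gives
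$$\Lambda(p)\le\max_{\mu\in K}\|W\mu\|^2\le32\big(3+\sqrt{2\ln(4md)}\big)d^{3/2}.$$
Adding a ridge only decreases leverage. Proposition 1 and $d\le m$ now give the stated bounds.

**Running time.** A rational $W$ is obtained from an $LDL^\top$ factorization of $G_p^{-1}$ by approximating the square roots of the pivots from above within a factor $\sqrt2$. Embeddings of deterministic policies have polynomial bit length, regardless of the latent that produced them. All designs and latents therefore have polynomial bit length. □

### A.3 PROOF OF THEOREM 3

Start from any single policy. Every design satisfies $\lambda^d\le\det G_p\le(\lambda B^2)^d$, so Lemma 2 limits the number of rounds to $T:=1+5d\ln B$.

Use a probe set with $\eta=1/(3HBd)$, valid with probability at least $1-\delta/2$. In each round, use $b_0$ and the anchors of $\lceil3CHBd\ln(2T/\delta)\rceil$ fresh samples from $\rho$.

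Fix a round and replace $\phi$ by $W\phi$. Since $\|W\|^2\le2/\lambda$, we have $|A_\xi(s,a)|\le3B\sqrt d$ and $\|b_{s,a}\|\le3Bd$. Put $r:=\sqrt{8d}$ and
$$E:=\{(s,a):J^*(b_{s,a})>r\|b_{s,a}\|\}.$$
Sampling a pair in $E$ yields an embedding of norm above $r$, and hence of leverage above $4d$. By a union bound over rounds, with probability at least $1-\delta/2$ the algorithm stops in a round with $\rho(E)\le1/(3CHBd)$.

In that round, (4) holds for the probes and for $b_0$. Fix a policy with embedding $\mu$. Applying (2) to $-A_\xi(s,a)$ and integrating against $x_\pi$, which has mass $H$, gives
$$\int\|b_{s,a}\|\,dx_\pi\le t\,\widehat{\mathbb E}J^*(\xi)+3\eta HBd\le tr\sqrt d+1.$$
Take the inner product of (5) with $\mu$. The set $E$ contributes at most $HC\rho(E)\cdot3Bd\,\|\mu\|\le\|\mu\|$. Outside $E$ we have $b_{s,a}^\top\mu\le r\|b_{s,a}\|$. Therefore
$$\tfrac12\|\mu\|^2\le(t+\sqrt2)\sqrt d\,r^2+r+\|\mu\|.$$
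Thus $\Lambda(p)=O(td^{3/2})$ with $t=\sqrt{2\ln(6HBd)}$. Proposition 1 completes the proof. □

## B PROOF OF THEOREM 4

We encode satisfiability by polynomial identities, convert these into a gap in Euclidean length, and then reduce the dimension. The encoding uses the routing and vanishing-polynomial techniques of algebraic PCPs (Polishchuk & Spielman, 1994; Ben-Sasson & Sudan, 2008). The agreement argument follows the near-transitivity idea of Raz & Safra (1997). Subexponential reductions to dense games appear in Aaronson et al. (2014) and Dinur & Manurangsi (2018).

**Parameters.** Fix a large even constant $c\ge24$, and let $n\to\infty$. Given a formula with $n$ clauses, add $n$ clauses, each on three fresh variables. If the result is satisfiable, it has at least $2^n$ satisfying assignments.

Let $h$ be the least integer with $h^{12}\ge n$ such that $h+1$ is a power of two. Set
$$q:=(h+1)^c,\qquad D:=24h,\qquad X:=\{x\in\mathbb F_q^6:x_1^h=\dots=x_6^h=1\}.$$
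Since $h$ divides $q-1$, we have $M:=|X|=h^6\ge\sqrt n$. Also $h=\Theta(n^{1/12})$ and $n^{c/12}\le q\le n^{O(1)}$.

We use two standard facts about a nonzero polynomial of degree $D'<q$ on a $j$-dimensional space over $\mathbb F_q$. It has at most $D'q^{j-1}$ zeros. If it vanishes on a hyperplane, it is divisible by the defining linear form, so it vanishes on at most $D'$ hyperplanes.

### B.1 AN ALGEBRAIC ENCODING

Index the rows and columns of a table by $X$. Distribute the clauses evenly among the columns, at most $2M$ per column. Assign each variable to an independent uniform row. Cell $(x,y)$ lists the variables of row $x$ that occur in column $y$. Each cell size is binomial with mean at most $6$. With probability $1-o(1)$, all cells have size at most $k:=\lceil\log^2n\rceil$, and we assume this from now on.

For $u\in X$, define the invertible linear map
$$\sigma_u(x):=(u_1x_2,\ u_2x_3,\ \dots,\ u_6x_1).$$
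For any $x,y\in X$, exactly one $u\in X$ has $\sigma_u(x)=y$. Every eigenspace of $\sigma_u$ has dimension at most one. Hence $x$ and $\sigma_u(x)$ are linearly dependent for at most $6q$ points $x\in\mathbb F_q^6$.

Introduce unknown polynomials $f_{u,j}$ and $g_{u,j}$ for $u\in X$ and $j\le k$. When $y=\sigma_u(x)$, both $f_{u,j}(x)$ and $g_{u,j}(y)$ represent the $j$-th variable of cell $(x,y)$, if there is one. We require
$$f_{u,j}(x)=g_{u,j}(\sigma_u(x)). \tag{6}$$

At each $x\in X$, impose two kinds of equations on the vectors $f(x)$ and $g(x)$:

- Entries of $f(x)$ that represent the same variable are equal.
- For each clause of column $x$, $(g'-\beta')(g''-\beta'')(g'''-\beta''')=0$. Here $g',g'',g'''$ are the entries of $g(x)$ representing its variables, and $\beta',\beta'',\beta'''$ are the bits that satisfy its literals.

At most $M(k+2)$ equations of degree at most three are needed at each point. Pad them with zero equations to this number and interpolate their coefficients over $X$. This gives polynomials $\Psi_i(x,f,g)$ of degree less than $h$ in each coordinate of $x$. With further unknown polynomials $P_{i,l}$, require
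$$\Psi_i(x,f(x),g(x))=\sum_{l=1}^6(x_l^h-1)P_{i,l}(x). \tag{7}$$

A *solution* is a tuple $F=(f,g,P)$ of polynomials of total degree at most $D$ that satisfies (6) and (7) on all of $\mathbb F_q^6$. It has $O(Mk)$ components.

**Lemma 3** (Encoding). *A satisfiable formula has at least $2^n$ solutions. An unsatisfiable formula has none.*

*Proof.* Given a satisfying assignment, put zero in unused slots and interpolate $g$ on $X$ with individual degrees below $h$. Define $f$ by (6). The left side of (7) has degree at most $6h+18h=D$ and vanishes on $X$. Dividing by the polynomials $x_l^h-1$ leaves a remainder with individual degrees below $h$ that vanishes on $X$, and is therefore zero. The quotients give $P$. Different assignments give different solutions.

Conversely, a solution satisfies all the equations at points of $X$. By these and (6), all copies of a variable have the same value in $\mathbb F_q$. Each clause has a variable equal to its satisfying bit. Replacing non-Boolean values by arbitrary bits gives a satisfying assignment. □

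### B.2 A GAP IN LENGTH

Let $S$ range uniformly over the hyperplanes through the origin of $\mathbb F_q^6$. There are at least $q^5$ of them, and $S$ contains a given $j$-dimensional subspace with probability at most $q^{-j}$.

A *label* of $S$ is a tuple $a=(f,g,P)$ of polynomials on $S$, of degree at most $D$, that satisfies (7) on $S$ and (6) on $S\cap\sigma_u^{-1}S$ for each $u$. All labels can be enumerated in time
$$q^{O(MkD^5)}=\exp\big(O(n^{11/12}\log^3n)\big)=2^{o(n)}. \tag{8}$$

Take orthonormal real vectors $e_{x,\omega}$, indexed by points $x$ and possible tuple values $\omega$. Associate with each label the unit vector
$$v_{S,a}:=q^{-5/2}\sum_{x\in S}e_{x,a(x)}.$$
Let $K_0$ consist of all averages $\mathbb E_S[v_S]$, where each $v_S$ lies in the convex hull of $0$ and the vectors $v_{S,a}$.

A solution $F$ gives the point $y_F:=\mathbb E_S[v_{S,F|_S}]\in K_0$. For distinct solutions $F$ and $F'$,
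$$\frac1q\le\|y_F\|^2\le\frac2q,\qquad 0\le y_F^\top y_{F'}\le\frac{2D}{q^2}. \tag{9}$$
Indeed, $\|y_F\|^2=q^{-5}\,\mathbb E|S\cap S'|$ for independent $S,S'$, and
$$y_F^\top y_{F'}=q^{-5}\sum_{x:F(x)=F'(x)}\Pr(x\in S)^2\le q^{-5}(1+Dq^3).$$

**Lemma 4** (Soundness). *If there is no solution, every $y\in K_0$ has $\|y\|^2\le10D/q^2$.*

*Proof.* By convexity, assume that each $S$ selects a single label or the zero vector. Call two distinct labeled hyperplanes *adjacent* if their labels coincide on their intersection. Let $\theta$ be the probability that two independent hyperplanes are adjacent. Distinct nonadjacent labeled hyperplanes agree on at most $Dq^3$ points. Hence
$$\|y\|^2\le q^{-5}+D/q^2+\theta/q.$$
It suffices to construct a solution when $\theta>8D/q$.

*Step 1: a nearly complete neighborhood.* Let $S,S'$ be distinct, labeled, and nonadjacent. Some component of the difference of their labels is a nonzero polynomial on $S\cap S'$. For every common neighbor $T$, it vanishes on $T\cap S\cap S'$. Thus $T$ contains one of at most $D$ fixed three-dimensional subspaces. The common neighbors therefore have measure at most $Dq^{-3}$.

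Let $\deg(T)$ be the measure of the neighborhood of $T$. Since $\mathbb E\deg(T)=\theta$,
$$\mathbb E\big[\deg(T)^2\,\mathbf 1\{\deg(T)\ge\theta/2\}\big]\ge\tfrac34\theta^2.$$
So some $T$ has $\deg(T)\ge\theta/2$ and the following property: two independent neighbors of $T$ are distinct and nonadjacent with probability at most $\frac43Dq^{-3}/\theta^2\le1/q$. This $T$ has at least $q^4$ neighbors.

*Step 2: gluing labels.* Draw independent neighbors $S_1,\dots,S_{D+2}$ of $T$, with defining forms $\nu_i$. Call the draw *good* if they are pairwise adjacent and any three forms are linearly independent. The span of two forms defines at most $q+1$ hyperplanes. The draw therefore fails to be good with probability at most
$$(D+2)^2/q+(D+2)^3(q+1)/q^4=o(1).$$
Fix $S_1,\dots,S_{D+1}$ so that the draw is good with conditional probability at least $1/2$.

Consider a good draw. Extend the first label to a tuple $F$ of degree at most $D$ on $\mathbb F_q^6$. Suppose $F$ matches the labels on $S_1,\dots,S_{l-1}$. On $S_l$, the label minus $F$ vanishes on the distinct hyperplanes $S_l\cap S_i$ for $i<l$. It therefore equals $\nu_1\cdots\nu_{l-1}Q$ for a tuple $Q$ of degree at most $D-l+1$. Extend $Q$ to $\mathbb F_q^6$ without raising its degree, and add this product to $F$. Now $F$ matches $l$ labels and still has degree at most $D$.

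At $l=D+2$, the degree bound forces $Q=0$. Thus the tuple $F$ built from the first $D+1$ hyperplanes already matches the label of every good choice of the last. These choices form a fraction at least $\theta/4>2D/q$ of all hyperplanes.

*Step 3: the identities hold globally.* The error of $F$ in (7) has degree at most $4D$ and vanishes on more than $4D$ hyperplanes, so it is zero.

Suppose its error $e$ in (6) is nonzero for some $u,j$. On each matching hyperplane, $e$ vanishes on $S\cap\sigma_u^{-1}S$, which has at least $q^4$ points. On the other hand,
$$\mathbb E_S\,\big|\{x:e(x)=0,\ x\in S,\ \sigma_u(x)\in S\}\big|\le Dq^5\cdot q^{-2}+6q\le2Dq^3.$$
The matching hyperplanes would then have measure at most $2D/q$, a contradiction. Hence $F$ is a solution. □

### B.3 DIMENSION REDUCTION

Let $Y$ be a matrix of independent uniform signs with $q^2$ rows, and put $\bar y_F:=Yy_F$.

**Lemma 5** (Projected gap). *With probability $1-o(1)$, the following holds.*

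*(i) If the formula is unsatisfiable, then $\|Yy\|^2\le n$ for all $y\in K_0$.*

*(ii) If it is satisfiable, then a fixed set of $2^n$ solutions satisfies $q/2\le\|\bar y_F\|^2\le3q$ and $|\bar y_F^\top\bar y_{F'}|\le2n$ for $F\ne F'$.*

*Proof.* (i) Chevet's inequality for sub-Gaussian matrices (Vershynin, 2018, Section 8.7) states that
$$\mathbb E\max_{y\in K_0}\|Yy\|\le C_1\Big(\mathbb E\max_{y\in K_0}\zeta^\top y+q\max_{y\in K_0}\|y\|\Big),$$
where $\zeta$ is a standard Gaussian vector and $C_1$ is absolute. By (8), $K_0$ lies in the convex hull of $2^{o(n)}$ vectors of norm at most one, so the first term is $o(\sqrt n)$. By Lemma 4, the second is at most $\sqrt{10D}=o(\sqrt n)$. Apply Markov's inequality.

(ii) For any $F,F'$, possibly equal, $\bar y_F^\top\bar y_{F'}$ has mean $q^2y_F^\top y_{F'}$. By (9), it is a sum of $q^2$ independent variables of sub-exponential norm $O(1/q)$. Bernstein's inequality bounds the probability of a deviation above $n$ by $2\exp(-\Omega(\min\{n^2,nq\}))$. A union bound over $4^n$ pairs, together with (9), proves the claim. □

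### B.4 HARDNESS OF COVERAGE

Since $q^2$ is a power of two, index the coordinates of $\mathbb R^{q^2}$ by bit strings. Let $\mathcal U$ consist of the $2q^4$ orthogonal maps $e_i\mapsto\pm(-1)^{j\cdot i}e_{i\oplus j'}$, indexed by bit strings $j,j'$ and one overall sign. Averaging over $j$ removes off-diagonal entries, and averaging over $j'$ equalizes the diagonal. Thus
$$\mathbb E_{U\in\mathcal U}\big[Uyy^\top U^\top\big]=\frac{\|y\|^2}{q^2}I. \tag{10}$$

Define an MDP $\mathcal M_1$ with $d=q^2$ and $\gamma=1/2$. At the initial state, the agent selects $U\in\mathcal U$, receives zero features, and moves to $(U,S)$ with $S$ uniform. There it selects either a label $a$, with features $2UYv_{S,a}$, or a null action with zero features. It then enters a zero-feature absorbing state. To ensure spanning, add initial actions with features $e_i$ that go directly to this state.

The embedding set is
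$$K_1=\operatorname{conv}\Big(\{e_1,\dots,e_d\}\cup\bigcup_{U\in\mathcal U}UYK_0\Big).$$
The data are rational because $c$ is even. By (8), the MDP can be written down in time $2^{o(n)}$, and $\log m\le n$.

Suppose an algorithm as in (a) exists. Run it on $\mathcal M_1$, and accept exactly when some output policy has $\|\mu\|^2>n$. We analyze this test on the event of Lemma 5.

If the formula is unsatisfiable, the test rejects. If it is satisfiable, (10) gives a design with $(\det G)^{1/d}\ge q/(2d)$. By AM–GM and $\lambda\le1/d$, a successful output satisfies
$$1+\mathbb E_{\pi\sim p}\|\mu_\pi\|^2\ge\operatorname{tr}G_p\ge\frac q{2\alpha(p)}=\Omega\big(q^{2\varepsilon}/n^\kappa\big).$$
For $c$ large in terms of $\varepsilon$ and $\kappa$, this exceeds $n+1$, and the test accepts.

Unsatisfiable formulas are thus accepted with probability $o(1)$, and satisfiable ones with probability at least $2/3-o(1)$. Two repetitions decide satisfiability in time $2^{o(n)}$, contradicting Assumption 1. This proves (a).

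The same gap in length shows that, under rETH, the exponents of $d$ in Corollary 1 are optimal for projected polytopes.

### B.5 HARDNESS OF TRANSFER

Let $\mathcal M_2$ start in a uniformly chosen one of $q$ copies of $\mathcal M_1$. Give each copy its own block of coordinates, and multiply all features by $q$. The embedding set is the product $K_1^q$, and $d=q^3$. Again the MDP has size $2^{o(n)}$.

Suppose an algorithm as in (b) exists. Its output $\Pi$ on $\mathcal M_2$ has size $2^{o(n)}$. Accept exactly when some block $\mu^{(j)}$ of an output embedding has $\|\mu^{(j)}\|^2>n$. On the event of Lemma 5, unsatisfiable formulas are rejected. Suppose the formula is satisfiable but is rejected. We show that $\tau(\Pi)$ is then too large.

By Lemma 5(ii), the average of $q$ distinct vectors $\bar y_F$ has squared norm at most $3+2n\le5n$. Hence a vector $v$ with $\|v\|^2\le n$ has $v^\top\bar y_F>3n$ for fewer than $q$ of the $2^n$ solutions. Apply this to the $2^{o(n)}$ vectors $U^\top\mu^{(j)}$, a collection closed under negation. Some solution $F$ then satisfies
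$$\big|(U\bar y_F)^\top\mu^{(j)}\big|\le3n$$
for all $U\in\mathcal U$, all blocks $j$, and all policies in $\Pi$.

Draw independent uniform $U_1,\dots,U_q\in\mathcal U$, and consider the task $w:=(U_1\bar y_F,\dots,U_q\bar y_F)$. For each library embedding, $w^\top\mu$ is a sum of independent centered terms bounded by $3n$. By (10), their total variance is at most $q\cdot n\cdot3q/q^2=3n$. Bernstein's inequality gives
$$\Pr\big(|w^\top\mu|\ge n^2\big)\le2\exp\Big(-\frac{n^4}{2(3n+n^3)}\Big)\le2e^{-n/4}.$$
Since $|\Pi|=2^{o(n)}$, some $w$ has $|J(\pi;w)|<n^2$ for every $\pi\in\Pi$.

This $w$ itself belongs to $K_1^q$, so $J^*(w)\ge\|w\|^2\ge q^2/2$. Therefore
$$\tau(\Pi)\ge\frac{q^2}{2n^2}=\frac{d^{2/3}}{2n^2}.$$
For large $c$, this exceeds the ratio promised in (b). The test thus accepts a satisfiable formula whenever the algorithm succeeds, and we contradict Assumption 1 as before. □
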